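# When identifiability implies consistency in pseudolinear models

Claude

*Autonomous unpublished manuscript*

*Abstract.* Independent observations $Y_i\sim F_{u(z_i^\top\beta)}$ are studied, where $u$ is continuous and strictly monotone, the nonrandom regressors $z_i\in\mathbb R^p$ are arbitrary, and $\beta$ ranges over an open or closed convex set. The parent family $F_\theta$ is assumed to be Hellinger continuous and to satisfy a one-dimensional testing condition, which follows from a monotone likelihood ratio. Then a strongly consistent estimator of $\beta$ exists if and only if distinct parameters give mutually singular laws of the infinite sample. This covers generalized linear models with any continuous strictly monotone link and any design. In the regression $Y_i=u(z_i^\top\beta)+\varepsilon_i$ with centered errors of bounded variance, Wu's necessary condition is shown to be sufficient. The same is proved for analytic regression functions with regressors in a compact set. The estimators come from a minimax argument, and no rate is obtained. For normal errors and compact parameter sets, least squares is consistent on all identifying designs exactly when $u$ is quasisymmetric on small increments. This excludes the exponential and logistic curves. Examples show that monotonicity, convexity and the testing condition cannot be omitted.

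*Keywords:* pseudolinear models, generalized linear models, nonlinear regression, identifiability, strong consistency, zero–one law

*MSC 2020:* 62F12, 62J02, 62J12

## 1. Introduction

Let $\mathscr F=\{F_\theta:\theta\in\Theta\}$ be a family of distributions on $\mathbb R$ indexed by an interval, and let $Y_1,Y_2,\dots$ be independent with

$$Y_i\sim F_{\theta_i(\beta)},\qquad \theta_i(\beta)=u(z_i^\top\beta). \tag{1}$$

This is the pseudolinear model of Liese and Vajda [15]. It has a *parent family* $\mathscr F$, a *structural function* $u:\mathbb R\to\Theta$, nonrandom regressors $z_i\in\mathbb R^p$, and a *structural parameter* $\beta\in B\subset\mathbb R^p$. We write $P_\beta$ for the law of the whole sequence, and

$$h^2(s,t)=1-\int\sqrt{dF_s\,dF_t}$$

for the squared Hellinger distance in the parent family.

Suppose that a continuous function $\gamma:B\to\mathbb R^k$ is to be estimated, the main case being $\gamma(\beta)=\beta$. Under any two given parameters, a weakly consistent estimator converges almost surely along a common subsequence. It can therefore exist only if $P_\beta\perp P_{\beta'}$ whenever $\gamma(\beta)\ne\gamma(\beta')$. By Kakutani's theorem [12], this is the identifiability condition

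**(I)** $\ \prod_{i=1}^\infty\big[1-h^2(\theta_i(\beta),\theta_i(\beta'))\big]=0\ $ whenever $\gamma(\beta)\ne\gamma(\beta')$.

In a regression model

$$Y_i=f_i(\beta)+\varepsilon_i \tag{2}$$

with independent standard normal errors, the same requirement takes the form

**(W)** $\ \sum_{i=1}^\infty\big(f_i(\beta)-f_i(\beta')\big)^2=\infty\ $ whenever $\gamma(\beta)\ne\gamma(\beta')$.

The question is whether these necessary conditions are sufficient.

For linear regression the answer is positive. Lai, Robbins and Wei [14] proved that least squares is strongly consistent as soon as the smallest eigenvalue of $\sum_{i\le n}z_iz_i^\top$ diverges. For nonlinear regression, Wu [20] established the necessity of (W) for regular error densities. His sufficient conditions for continuous parameters contain further growth or entropy requirements, as do those of van de Geer and Wegkamp [18] and of Pollard and Radchenko [17]. For generalized linear models, Fahrmeir and Kaufmann [8] impose conditions on the information matrix beyond its divergence, and Chen, Hu and Ying [7] treat smooth links with bounded regressors. Liese and Vajda [15] reduce the consistency of M-estimators in (1) to an identifiability condition on a limiting contrast function. They assume bounded regressors whose empirical distributions converge.

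The closest results known to us that allow arbitrary links and designs are the risk bounds for $\rho$-estimators of Baraud, Birgé and Sart [1] and of Baraud and Chen [2]. For exponential parents they give

$$\sum_{i\le n}h^2\big(\theta_i(\hat\beta_n),\theta_i(\beta)\big)=O_P(\log n). \tag{3}$$

Consistency follows if the Hellinger sums diverge faster than $\log n$, uniformly away from the true parameter. The right side of (3) cannot in general be replaced by $O_P(1)$, see Example 6. So the remaining gap cannot be closed by improving such bounds. Nor does pairwise singularity imply consistency in general experiments (cf. Mauldin, Preiss and von Weizsäcker [16]).

We close this gap for pseudolinear models. Let $u$ be continuous and strictly monotone, and let $B$ be convex and either open or closed.

Theorem 1 shows that (I) is equivalent to the existence of a strongly consistent estimator, for every design. The parent must be Hellinger continuous and satisfy the testing condition (S) of Section 2. This condition holds for monotone likelihood ratio families and for location families with finite Fisher information. For bounded designs it is enough that the parent be identifiable and regular. No smoothness of $u$, limiting design or speed of divergence is assumed.

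Theorem 2 is a distribution-free version. Under (W), one estimator is strongly consistent for all independent centered errors with bounded variances. There is a corresponding statement for errors with a prescribed quantile. The theorem also covers real analytic regression functions with regressors in a compact set, whether pseudolinear or not.

Theorem 3 shows that the classical estimator does not always reach this limit. With normal errors and compact $B$, least squares is consistent on all designs satisfying (W) if and only if $u$ satisfies condition (Q) of Section 2.

The proofs of Theorems 1 and 2 avoid entropy bounds. Any prior can be decomposed into priors under which the tail of the sample carries no information about the parameter. It suffices to show that $\gamma$ is constant on the support of each of these. Pseudolinearity enters through one geometric fact: an observation that distinguishes two interior points of the convex hull of the support also separates two parts of the support itself.

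The reduction to such priors is given in the Appendix and uses classical tools. These are the link between consistency and zero–one sets of Breiman, Le Cam and Schwartz [5], the decomposition into tail-trivial measures (cf. Georgii [9, Section 7.3]), and the minimax argument of Kraft [13] and Le Cam. The resulting estimators are not M-estimators, and the argument gives no rate of convergence.

## 2. Regularity conditions

Throughout, $B$ is nonempty and either open or closed. We fix compact sets $B_1\subset B_2\subset\dots\subset B$ such that every compact subset of $B$ lies in one of them. An estimator $\hat\gamma_n=\hat\gamma_n(Y_1,\dots,Y_n)$ is *uniformly strongly consistent* on a set of parameters if, for every $\epsilon>0$,

$$P\Big(\sup_{l\ge n}\|\hat\gamma_l-\gamma\|>\epsilon\Big)\to0\quad\text{as }n\to\infty,$$

uniformly over that set.

The following conditions concern the model.

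**(M1)** The map $\theta\mapsto F_\theta$ is continuous in the distance $h$.

**(M2)** The function $u$ is continuous and strictly monotone.

**(M3)** The sequence $z_1,z_2,\dots$ is bounded.

**(C)** The set $B$ is convex.

Replacing $u(t)$ by $u(-t)$ and $z_i$ by $-z_i$ if necessary, we take $u$ to be increasing under (M2).

Two sets $\mathscr P_0,\mathscr P_1$ of distributions are *separated with strength* $d\in[0,1)$ if some measurable function $\phi$ with values in $(0,\infty)$ satisfies

$$\int\phi\,dP\le1-d\quad(P\in\mathscr P_0),\qquad \int\phi^{-1}\,dP\le1-d\quad(P\in\mathscr P_1). \tag{4}$$

Functions of this kind underlie the robust tests of Le Cam and Birgé, see [4]. Any two sets are separated with strength $0$, and the order of the sets does not matter.

Call an interval $J\subset\Theta$ *testable* if there is $\kappa\in(0,1)$ with the following property. For all $s<t$ in $J$, the sets $\{F_r:r\in J,\ r\le s\}$ and $\{F_r:r\in J,\ r\ge t\}$ are separated with strength $\kappa h^2(s,t)$.

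**(S)** The interval $\Theta$ is testable.

**(S$_{\rm loc}$)** The map $\theta\mapsto F_\theta$ is injective, and every point of $\Theta$ has a testable neighborhood in $\Theta$.

These two conditions involve only the parent family.

In the regression model (2) the errors are independent. Their laws are unknown and may differ, but all belong to one class $\mathscr Q_m$ with an unknown index $m\in\mathbb N$. We use two scales of classes.

**(R1)** $\mathscr Q_m$ consists of the laws on $\mathbb R$ with mean $0$ and variance at most $m$.

**(R2)** For a fixed $\alpha\in(0,1)$, $\mathscr Q_m$ consists of the laws $Q$ on $[-\infty,\infty]$ such that, for all $x>0$,

$$Q([-\infty,x])\ge\alpha+\frac{\min\{x,1\}}m,\qquad Q([-x,\infty])\ge1-\alpha+\frac{\min\{x,1\}}m .$$

Condition (R2) is the setting of $\alpha$-quantile estimation. Infinite values are admitted only to make the class compact.

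The last condition is used only for least squares.

**(Q)** There is $A\ge1$ such that, for all real $t$ and $b$,

$$\min\{|u(t+b)-u(t)|,1\}\le A\,|u(t)-u(t-b)|.$$

Without the truncation at $1$, this is the quasisymmetry condition of Beurling and Ahlfors [3].

**Lemma 1.** *Let $|g|\le1$ and $0\le\Delta\le1$. Suppose that $\int g\,dP\le c-\Delta$ on $\mathscr P_0$ and $\int g\,dP\ge c+\Delta$ on $\mathscr P_1$. Then the two sets are separated with strength $\Delta^2/4$.*

Proof. Put $\phi=e^{\Delta(g-c)}$. By Hoeffding's lemma, both integrals in (4) are at most $e^{-\Delta^2/2}\le1-\Delta^2/4$. □

**Lemma 2.** *Each class $\mathscr Q_m$ in (R1) or (R2) is weakly compact. There is $c_m>0$ with the following property. For $s<t$, the laws of $r+\varepsilon$ with $r\le s$ and those with $r\ge t$, where the law of $\varepsilon$ ranges over $\mathscr Q_m$, are separated with strength $c_m\min\{(t-s)^2,1\}$.*

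Proof. (I) The class in (R1) is tight. It is closed because it is uniformly integrable and the second moment is lower semicontinuous. Following Catoni [6], put

$$\psi(x)=1+x+x^2/2\quad(x\ge0),\qquad\psi(x)=1/\psi(-x)\quad(x<0).$$

This function is increasing, and $\psi(x)\le1+x+x^2/2$ for all $x$. Let $\Delta=(t-s)/2$, $a=\Delta/(m+\Delta^2)$ and $\phi(y)=\psi\big(a(y-s-\Delta)\big)$. For $r\le s$,

$$E\phi(r+\varepsilon)\le E\psi\big(a(\varepsilon-\Delta)\big)\le1-\frac{\Delta^2}{2(m+\Delta^2)} .$$

The bound for $\phi^{-1}$ and $r\ge t$ is symmetric.

(II) The class in (R2) is a closed set of laws on a compact space. Apply Lemma 1 to the indicator of $\{y>(s+t)/2\}$, with $c=1-\alpha$ and $\Delta=\min\{(t-s)/4,1\}/m$. □

## 3. Parent models

This section verifies the testing conditions for three classes of parents. Recall that densities $f_\theta$ with respect to a $\sigma$-finite measure $\nu$ have a *monotone likelihood ratio* if

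$$f_s(y)f_t(y')\ge f_s(y')f_t(y)\quad\text{for } s<t,\ y<y'.$$

Such a family is stochastically increasing.

**Lemma 3.** *Every monotone likelihood ratio family satisfies (S) with $\kappa=1/3$.*

Proof. Fix $s<t$ and put $a=\sqrt{f_s}$, $b=\sqrt{f_t}$. The function

$$\phi=\frac{a+2b}{2a+b}$$

is nondecreasing on $\{a+b>0\}$. Extend it to a nondecreasing function on $\mathbb R$ with values in $[1/2,2]$. On $\{a+b>0\}$ we have

$$a^2(\phi-1)-\frac{b^2-a^2}{6}=-(b-a)^2\,\frac{4a+b}{6(2a+b)}\le-\frac{(b-a)^2}{6}.$$

Integration gives $\int\phi\,dF_s\le1-h^2(s,t)/3$. Interchanging $a$ and $b$ gives the same bound for $\int\phi^{-1}dF_t$. Stochastic monotonicity extends the first bound to $r\le s$ and the second to $r\ge t$. □

Lemma 3 applies to all natural exponential families. It also applies to all location families with a log-concave density, including nonregular ones such as the uniform and exponential families.

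**Example 1** (location and scale). Consider a location family with an absolutely continuous density and finite Fisher information $\mathscr I$. Then

$$h^2(s,t)\le\min\{\mathscr I(t-s)^2/8,\ 1\},$$

so (M1) holds. Cover a fixed bounded interval of probability at least $1/2$ by half-open intervals of length $t-s$. One of them has probability at least $c\min\{t-s,1\}$, where $c>0$ depends only on the family. Hence, for some $y$,

$$F_t((y,\infty))-F_s((y,\infty))\ge c\min\{t-s,1\}.$$

Lemma 1 with the indicator of $(y,\infty)$ yields (S). This covers the Cauchy and Student families. Scale families on $(0,\infty)$ are treated by taking logarithms.

**Example 2** (regular parents). Let $\Theta$ be open and let $\theta\mapsto F_\theta$ be injective. Suppose that $v_\theta=\sqrt{f_\theta}$ is continuously differentiable in $L_2(\nu)$, with derivative $\dot v_\theta\neq0$. Fix $\theta_*$ and put $g=\operatorname{sign}\dot v_{\theta_*}$. Since $v_\theta\ge0$, the derivative vanishes almost everywhere on $\{v_\theta=0\}$. Therefore the continuous function

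$$\frac{d}{d\theta}\int g\,dF_\theta=2\int g\,v_\theta\dot v_\theta\,d\nu$$

is positive near $\theta_*$. Near this point $h(s,t)$ is at most a constant times $|t-s|$. Lemma 1 gives (S$_{\rm loc}$), and (M1) is immediate. No ordering of the family is needed.

## 4. Main results

In the next two lemmas, $\Lambda$ is a compact metric space and $P_\lambda=\bigotimes_iP_{i,\lambda}$ for $\lambda\in\Lambda$. Each $P_{i,\lambda}$ is a law on $\mathbb R$ or $[-\infty,\infty]$ depending weakly continuously on $\lambda$. Let $\mathscr T$ be the tail $\sigma$-field of $Y_1,Y_2,\dots$.

A probability measure $\rho$ on $\Lambda$ is called *tail-trivial* if $\lambda\mapsto P_\lambda(D)$ is $\rho$-almost everywhere constant for every $D\in\mathscr T$. By Proposition 2 of the Appendix, a uniformly strongly consistent estimator exists once $\gamma$ is constant on the support of every tail-trivial prior.

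**Lemma 4.** *Let $\rho$ be tail-trivial and let $U_0,U_1\subset\Lambda$ have positive $\rho$-measure. Suppose that, for every $i$, the sets $\{P_{i,\lambda}:\lambda\in U_0\}$ and $\{P_{i,\lambda}:\lambda\in U_1\}$ are separated with strength $d_i$. Then $\sum_id_i<\infty$.*

Proof. Suppose that the series diverges. Let $\phi_i$ be the separating functions and put $M_n=\prod_{i\le n}\phi_i(Y_i)$. For $\lambda\in U_0$ this is a nonnegative supermartingale with

$$E_\lambda M_n\le\prod_{i\le n}(1-d_i)\to0 .$$

Thus $M_n\to0$ almost surely. For $\lambda\in U_1$ the same argument gives $1/M_n\to0$ almost surely. All factors are positive and finite, so $\{M_n\to0\}$ is a tail event. Its probability is $1$ on $U_0$ and $0$ on $U_1$, a contradiction. □

The following lemma is where the pseudolinear structure is used.

**Lemma 5.** *Let $\rho$ be tail-trivial and let $\beta:\Lambda\to\mathbb R^p$ be continuous. Put $S=\beta(\operatorname{supp}\rho)$, and let $C$ be the convex hull of $S$. Let $L$ be a compact subset of the relative interior of $C$, and let $x_i,x_i'\in L$. Suppose that, for every $i$, the sets*

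$$\{P_{i,\lambda}:\lambda\in\operatorname{supp}\rho,\ z_i^\top\beta(\lambda)\le z_i^\top x_i\},\qquad\{P_{i,\lambda}:\lambda\in\operatorname{supp}\rho,\ z_i^\top\beta(\lambda)\ge z_i^\top x_i'\}$$

*are separated with strength $d_i$. Then $\sum_id_i<\infty$.*

Proof. Let $V$ be the linear span of $C-C$, and let $\bar z_i$ be the orthogonal projection of $z_i$ onto $V$. If $\bar z_i=0$, the two sets coincide. Then (4) and the Cauchy–Schwarz inequality force $d_i=0$. For the other indices put $e_i=\bar z_i/\|\bar z_i\|$.

Suppose that $\sum_id_i=\infty$. By compactness of the unit sphere of $V$, there is a unit vector $e\in V$ such that

$$\sum_{i:\ \|e_i-e\|<\eta}d_i=\infty\quad\text{for every }\eta>0. \tag{5}$$

The extrema of $x\mapsto e^\top x$ on $C$ are attained in $S$. Since $L$ is compact and lies in the relative interior of $C$, there are $\lambda_0,\lambda_1\in\operatorname{supp}\rho$ with

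$$e^\top\beta(\lambda_0)<\min_{x\in L}e^\top x\le\max_{x\in L}e^\top x<e^\top\beta(\lambda_1).$$

By continuity, there are $\eta>0$ and neighborhoods $U_0,U_1$ of $\lambda_0,\lambda_1$ in $\operatorname{supp}\rho$ with the following property. Whenever $\|e_i-e\|<\eta$ and $x\in L$, the number $e_i^\top(\beta(\lambda)-x)$ is negative on $U_0$ and positive on $U_1$.

As $\beta(\lambda)-x\in V$, this number has the sign of $z_i^\top(\beta(\lambda)-x)$. For these indices, therefore, the laws indexed by $U_0$ and by $U_1$ are separated with strength $d_i$. Use strength $0$ for all other indices. Both neighborhoods have positive measure, so (5) contradicts Lemma 4. □

**Theorem 1.** *Consider the model (1) under (M1), (M2) and (C). Assume either (S), or (S$_{\rm loc}$) together with (M3). For a continuous $\gamma:B\to\mathbb R^k$, the following statements are equivalent.*

*(i) Condition (I) holds.*

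*(ii) Some estimator of $\gamma(\beta)$ is weakly consistent at every $\beta\in B$.*

*(iii) Some estimator of $\gamma(\beta)$ is uniformly strongly consistent on every compact subset of $B$.*

Proof. Clearly (iii) implies (ii), and Section 1 showed that (ii) implies (i). Assume (I). We apply Proposition 2 with $\Lambda_m=B_m$. Let $\rho$ be a tail-trivial prior on some $B_m$. Let $S$ be its support and $C\subset B$ the convex hull of $S$. We must show that $\gamma$ is constant on $S$.

(I) Assume (S). Take $x,x'$ in the relative interior of $C$, and let $L$ be the segment joining them. Put

$$H_i=\max_{y,y'\in L}h\big(\theta_i(y),\theta_i(y')\big).$$

Choose maximizing points $x_i,x_i'\in L$ with $z_i^\top x_i\le z_i^\top x_i'$. By (M2) and (S), the hypothesis of Lemma 5 holds with $d_i=\kappa H_i^2$. Hence

$$\sum_iH_i^2<\infty. \tag{6}$$

In particular, $H_i=1$ for only finitely many $i$. By uniform continuity, $L$ can be divided into finitely many segments whose endpoints $y,y'$ satisfy $h(\theta_i(y),\theta_i(y'))<1$ for these indices as well.

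By (6), the product in (I) is positive for each such pair, so $\gamma(y)=\gamma(y')$. It follows that $\gamma(x)=\gamma(x')$. Thus $\gamma$ is constant on the relative interior of $C$, and by continuity on $C$.

(II) Assume (S$_{\rm loc}$) and (M3). We first show that the projections $\bar z_i$ from the proof of Lemma 5 tend to zero. Otherwise some subsequence $z_{i_j}$ converges to a vector $z_*$ for which $z_*^\top\beta$ is not constant on $S$. For every bounded continuous $g$, the strong law gives

$$\frac1N\sum_{j\le N}g(Y_{i_j})\to\int g\,dF_{u(z_*^\top\beta)}\qquad P_\beta\text{-a.s.}$$

The limit is tail measurable, and its value is continuous in $\beta$. By tail-triviality this value is constant on $S$. Since $u$ and $\theta\mapsto F_\theta$ are injective, $z_*^\top\beta$ is constant on $S$, a contradiction.

The intervals $\theta_i(C)$ lie in one compact subset of $\Theta$, and we have shown that their lengths tend to zero. Cover this compact set by finitely many relatively open testable intervals. For all large $i$, the set $\theta_i(C)$ lies in one of them. Part (I) now applies with the smallest of their constants $\kappa$, and with $d_i=0$ for finitely many $i$. □

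**Corollary 1.** *Under the assumptions of Theorem 1, suppose that no two members of $\mathscr F$ are mutually singular. Then $\beta$ has a strongly consistent estimator if and only if*

$$\sum_ih^2\big(u(z_i^\top\beta),u(z_i^\top\beta')\big)=\infty\quad\text{for all distinct }\beta,\beta'\in B.$$

*In that case the posterior distribution of every prior on $B$ is consistent at almost every $\beta$ with respect to that prior.*

Proof. All factors in (I) are positive, which gives the first assertion. A strongly consistent estimator makes $\beta$ almost surely a measurable function of the sample. The second assertion then follows from martingale convergence, as in Doob's theorem. □

We turn to regression with unknown error laws.

**Theorem 2.** *Consider the model (2) in one of the following two cases.*

*(a) $f_i(\beta)=u(z_i^\top\beta)$, and (M2) and (C) hold.*

*(b) $f_i(\beta)=f(z_i,\beta)$, where all $z_i$ belong to a compact set $\mathscr Z\subset\mathbb R^q$ and $f$ is real analytic in a neighborhood of $\mathscr Z\times B$.*

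*Fix one of the scales (R1), (R2), and let $\gamma$ be continuous. If (W) holds, there is one estimator of $\gamma(\beta)$ that is uniformly strongly consistent on $B_m\times\mathscr Q_m^{\mathbb N}$ for every $m$. If (W) fails, no estimator is weakly consistent for all admissible errors.*

Proof. Both scales contain a normal law with variance $1$, so necessity follows from Kakutani's theorem. For sufficiency we apply Proposition 2 with $\Lambda_m=B_m\times\mathscr Q_m^{\mathbb N}$, which is compact by Lemma 2. Let $\rho$ be tail-trivial on $\Lambda_m$, and let $S$ be the projection of its support onto $B$.

(I) In case (a), take $x,x'$ in the relative interior of the convex hull of $S$. Lemmas 2 and 5, with $L=\{x,x'\}$, give

$$\sum_i\min\big\{(f_i(x)-f_i(x'))^2,1\big\}<\infty .$$

By (W), $\gamma(x)=\gamma(x')$. Continuity makes $\gamma$ constant on $S$.

(II) In case (b), suppose that $\gamma(s_0)\ne\gamma(s')$ for some $s_0,s'\in S$. Put $g_s=f(\cdot,s)-f(\cdot,s_0)$. By (W) and compactness, there is $z_*\in\mathscr Z$ such that $\sum_{z_i\in O}g_{s'}(z_i)^2=\infty$ for every neighborhood $O$ of $z_*$.

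Since $S$ is compact, all $g_s$ with $s\in S$ extend to bounded holomorphic functions on one complex polydisc $\Omega$ around $z_*$. The polydisc can be chosen so that $s\mapsto g_s$ is continuous in the supremum norm $\|\cdot\|_\Omega$. The ring of holomorphic germs at $z_*$ is Noetherian. Hence the ideal generated by all $g_s$, $s\in S$, is generated by finitely many of them, say $g_{s_1},\dots,g_{s_N}$.

We use Cartan's division theorem with bounds [10, Section II.D]. It provides a smaller polydisc $\Omega'$ around $z_*$ and a constant $K$ with the following property. Every bounded holomorphic $g$ on $\Omega$ whose germ lies in the ideal can be written on $\Omega'$ as $\sum_la_lg_{s_l}$, with $\sum_l|a_l|\le K\|g\|_\Omega$. With $G=\max_l|g_{s_l}|$, this gives

$$|g_s-g_{\tilde s}|\le K\|g_s-g_{\tilde s}\|_\Omega\,G\quad\text{on }\Omega',\qquad s,\tilde s\in S. \tag{7}$$

Taking $s=s'$ and $\tilde s=s_0$, we see that $\sum_{z_i\in\Omega'}G(z_i)^2=\infty$. So for some $l$ this series diverges over the index set

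$$I=\{i:\ z_i\in\Omega',\ |g_{s_l}(z_i)|=G(z_i)\}.$$

By (7), for all $s$ in suitable neighborhoods of $s_0$ and $s_l$ in $S$, and all $i\in I$, the value $f_i(s)$ lies within $G(z_i)/4$ of $f_i(s_0)$ and $f_i(s_l)$, respectively. The two ranges are thus at distance at least $G(z_i)/2$. The corresponding subsets of $\operatorname{supp}\rho$ have positive measure, so Lemma 2 contradicts Lemma 4. □

Finally we ask when least squares suffices. In the normal location parent it is both the maximum likelihood estimator and the $L_2$-estimator of [15].

**Theorem 3.** *Let $Y_i=u(z_i^\top\beta)+\varepsilon_i$ with independent standard normal errors, and assume (M2). Let $\hat\beta_n$ be a measurable minimizer of $\sum_{i\le n}(Y_i-u(z_i^\top\beta))^2$ over a compact set $B$, and let $\gamma(\beta)=\beta$.*

*(i) If (Q) holds, then $\hat\beta_n$ is weakly consistent at every point of $B$, for every $p$ and every design satisfying (W).*

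*(ii) If (Q) fails, there is a design in $\mathbb R^3$, satisfying (W) on all of $\mathbb R^3$, for which the estimator over $B=[-2,2]^3$ is not weakly consistent at $(1,0,0)^\top$.*

Proof. Let $\beta_0$ be the true parameter and put $g_i(\beta)=u(z_i^\top\beta)-u(z_i^\top\beta_0)$. The estimator maximizes the *gain*

$$\sum_{i\le n}\big(2\varepsilon_ig_i(\beta)-g_i(\beta)^2\big).$$

(I) Assume (Q). Constants $c_1,c_2,\dots$ depend only on $p$ and $A$. Applying (Q) to consecutive intervals of length $|b|$ gives

$$\min\{|u(t+b')-u(t)|,1\}\le c_1|u(t+b)-u(t)|\quad\text{whenever }|b'|\le p|b|. \tag{8}$$

Write $\|g(\beta)\|^2=\sum_{i\le n}g_i(\beta)^2$. For $r\ge1$, let $G_i\le r$ be the maximum of $|g_i|$ on $\{\beta\in B:\|g(\beta)\|\le r\}$, attained at $\beta_0+\delta_i$.

Among $\delta_1,\dots,\delta_n$, choose a basis of their span with maximal volume. By Cramer's rule, each $\delta_i$ has coefficients in $[-1,1]$ in this basis. Hence $|z_i^\top\delta_i|\le p\max_l|z_i^\top\delta_l|$, where $l$ runs over the basis. From (8) we obtain

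$$\sum_{i\le n}G_i^2\le r^2\sum_{i\le n}\min\{G_i,1\}^2\le r^2c_1^2\sum_l\|g(\beta_0+\delta_l)\|^2\le c_2^2r^4 .$$

As $u$ is monotone, the functions $i\mapsto g_i(\beta)$ form a VC-subgraph class whose index is bounded in terms of $p$. The VC entropy bound and Dudley's inequality [19, Theorem 2.6.7 and Corollary 2.2.8] give

$$E\sup_{\|g(\beta)\|\le r}\sum_{i\le n}\varepsilon_ig_i(\beta)\le c_3\int_0^r\sqrt{1+\log(c_2r^2/x)}\,dx\le c_4r\sqrt{\log 2r}.$$

The maximal gain is nonnegative. Therefore, by Markov's inequality,

$$P\big(r/2<\|g(\hat\beta_n)\|\le r\big)\le8c_4r^{-1}\sqrt{\log2r}.$$

Summation over dyadic $r$ shows that $\|g(\hat\beta_n)\|=O_P(1)$. By (W) and Dini's theorem, $\|g(\beta)\|\to\infty$ uniformly on $\{\beta\in B:\|\beta-\beta_0\|\ge\epsilon\}$. This proves (i).

(II) Suppose that (Q) fails. We first locate a nearly flat stretch of $u$ followed by a steep one. Fix an integer $N\ge5$, and choose an integer $m\ge4$ with $(1+4/m)\cos(2\pi/N)\le1$. Take $t,b$ violating (Q) with $A=(N+1)^m$. The increasing function

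$$v(s)=|u(t+sb)-u(t-b)|,\qquad 0\le s\le 1,$$

satisfies $v(0)<(N+1)^{-m}$ and $v(1)>(N+1)^mv(0)$. Let $j<m$ be the first index with $v((j+1)/m)>(N+1)v(j/m)$. Put $a=t+jb/m$ and $H=Nv(j/m)$. Then $0<H<1$ and

$$|u(a)-u(a-b)|\le H/N,\qquad|u(a+b/m)-u(a)|>H. \tag{9}$$

Write $\beta=(\beta_1,w)$ with $w\in\mathbb R^2$, and let $\beta_0=(1,0,0)^\top$. Let $e_1,\dots,e_N$ be equally spaced unit vectors in $\mathbb R^2$. Form a block of observations by repeating each regressor

$$z^{(l)}=(a-b/4,\ be_l/4),\qquad l=1,\dots,N,$$

$k=\lceil H^{-2}\rceil$ times. Thus $1\le kH^2\le2$. With $g_l$ now denoting the deviation at $z^{(l)}$, the gain from the block is

$$\sum_{l\le N}\big(2\sqrt k\,g_l\zeta_l-kg_l^2\big),$$

where the $\zeta_l$ are independent standard normal variables.

Call $l$ *flat* at $\beta$ if $z^{(l)\top}\beta$ lies between $a-b$ and $a$. Every index is flat at $\beta_0$. By (9), flat indices have $|g_l|\le H/N$. At any $\beta$, their total contribution is therefore bounded in absolute value by

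$$R_N=\frac3N\sum_{l\le N}|\zeta_l|+1,$$

which is bounded in probability as $N\to\infty$.

For $\beta_1=1$ we have $z^{(l)\top}\beta=a+(e_l^\top w-1)b/4$. By (9) and continuity, there is $\tau\in[0,4/m]$ such that $|g_l|=H$ at the point $\beta^{(l)}=(1,(1+\tau)e_l)\in B$. The choice of $m$ makes all other indices flat at this point. The largest of the block gains at $\beta^{(1)},\dots,\beta^{(N)}$ is hence at least

$$2\max_l\big(\zeta_l\operatorname{sign}b\big)-2-R_N, \tag{10}$$

provided that the maximum is positive.

(III) Let $U=\{\beta:|\beta_1-1|\le1/2,\ \|w\|\le1/2\}$. Choose $\epsilon>0$ with $\epsilon|a-b/4|\le|b|/8$. Then all indices are flat at the points of $U$ with $|\beta_1-1|\le\epsilon$.

Append to the block $n'$ observations with regressor $(1,0,0)^\top$, where $n'\Delta^2\ge4N$ and $\Delta=\min_\pm|u(1\pm\epsilon)-u(1)|$. Let $\zeta_0$ be their standardized error sum. Their gain is zero if $\beta_1=1$, and it never exceeds $\zeta_0^2$. If $|\beta_1-1|>\epsilon$, it is at most $2\zeta_0^2-2N$.

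The gain from the original block never exceeds $\sum_{l\le N}\zeta_l^2$, which is below $2N$ with probability tending to one. With such probability, the gain from the extended block is at most $R_N+2\zeta_0^2$ throughout $U$. In contrast, (10) tends to infinity in probability.

Now construct the design in stages. At stage $j$, first append the three coordinate vectors, which ensures (W) on $\mathbb R^3$. The gain from all observations so far is bounded on $B$, in absolute value, by a finite random variable. Then append an extended block with $N$ so large that, with probability at least $1-1/j$, some $\beta^{(l)}$ has a larger total gain than every point of $U$. At the ends of the stages, $P(\hat\beta_n\in U)\to0$. This proves (ii). □

## 5. Applications

The first two examples apply the theorems to standard models. The remaining three show that their assumptions cannot be omitted.

**Example 3** (generalized linear models). Let the parent have densities $e^{\theta y-b(\theta)}$ on an open interval $\Theta$, with $b$ strictly convex. Let the link be continuous and strictly monotone, so that (M2) holds, and assume (C). By Lemma 3 and Theorem 1, $\beta$ has a strongly consistent estimator if and only if

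$$\sum_{i=1}^\infty\Big[\frac{b(\theta_i(\beta))+b(\theta_i(\beta'))}2-b\Big(\frac{\theta_i(\beta)+\theta_i(\beta')}2\Big)\Big]=\infty\quad\text{for all }\beta\ne\beta'.$$

The regressors may be unbounded and the link may be nondifferentiable. Suppose in addition that the regressors are bounded, $B$ is open, and $u$ has a continuous nonvanishing derivative. The criterion then reduces to the divergence of the smallest eigenvalue of $\sum_{i\le n}z_iz_i^\top$.

**Example 4** (growth curves). Condition (Q) holds for bi-Lipschitz functions and for $u(t)=|t|^a\operatorname{sign}t$ with $a>0$. It fails whenever $u$ has a finite limit at $+\infty$ or $-\infty$. For a limit at $+\infty$, take $t=-b\to\infty$ in (Q), and argue symmetrically at $-\infty$.

In particular, (Q) fails for $u(t)=e^t$ and $u(t)=(1+e^{-t})^{-1}$. For these curves and normal errors, there are designs on which least squares is inconsistent although Theorem 2 provides a strongly consistent estimator.

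In Examples 5–7 the model contains a curve indexed by $w\in[0,1]$. Let $\pi_0$ and $\pi_1$ be the uniform priors on $[0,1/3]$ and $[2/3,1]$. A weakly consistent estimator would force the total variation distance between the two mixtures of the laws of $(Y_1,\dots,Y_n)$ to tend to $1$. We exclude this by comparing each mixture with a product measure $Q$. If the density of a mixture has second moment at most $5/4$ under $Q$, its total variation distance from $Q$ is at most $1/4$. The calculations are those of subcritical multiplicative chaos (Kahane [11]).

**Example 5** (monotonicity is needed). Let $u(t)=e^{-t^2}$ and $B=[1/2,2]\times[0,1]$, with standard normal errors. For a large integer $R$, let level $j\ge1$ of the design consist of $(1,0)^\top$ and of the vectors $(-k,R^j)^\top$, $0\le k\le2R^j$.

The regressors $(1,0)^\top$ give (W) for parameters with different first coordinates. If the first coordinates agree, choose $k$ nearest to $R^j\beta_2/\beta_1$. The mean of this observation is at least $e^{-1}$ under $\beta$. Under any $\beta'$ with $\beta_2'\ne\beta_2$ it tends to zero as $j\to\infty$. Thus (W) holds.

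On the curve $\beta=(1,w)$, the observations with regressor $(1,0)^\top$ have a fixed law. The others have means satisfying

$$0\le g_{jk}(w)\le e^{-(R^jw-k)^2/3}. \tag{11}$$

Let $Q$ keep the former laws and replace the latter means by zero. With $\delta=w-w'$, inequality (11) gives

$$\sum_kg_{jk}(w)g_{jk}(w')\le4e^{-R^{2j}\delta^2/6}.$$

For every $n$, the second moments are therefore bounded by

$$\iint\exp\Big(4\sum_{j\ge1}e^{-R^{2j}\delta^2/6}\Big)\,\pi_l(dw)\,\pi_l(dw'),\qquad l=0,1 .$$

For $R\ge e^8$, the inner sum is at most $2+\log(1/|\delta|)/\log R$, so the integrand is at most $e^8|\delta|^{-1/2}$. It tends to $1$ as $R\to\infty$ whenever $\delta\ne0$. By dominated convergence, both integrals are below $5/4$ for large $R$. Hence no estimator is weakly consistent.

This example also shows that compactness of $\mathscr Z$ is needed in Theorem 2(b).

**Example 6** (convexity is needed). Let $u(t)=e^t$, with standard normal errors, and let $B$ be the arc $\{(1,\cos w,\sin w):0\le w\le1\}$. Use the regressors

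$$R^{2j}\big(-1,\ \cos(kR^{-j}),\ \sin(kR^{-j})\big)^\top,\qquad0\le k\le R^j,\quad j\ge1.$$

Since $x^2/3\le1-\cos x\le x^2/2$ for $|x|\le1$, the means satisfy (11) and are at least $e^{-(R^jw-k)^2/2}$. As in Example 5, (W) holds and, for large $R$, no weakly consistent estimator exists.

For this design, no $\mathbb R^3$-valued estimator can make the left side of (3) bounded in probability at every point of the arc. Otherwise, project it onto the arc in the pseudometric given by the square root of that sum. The triangle inequality and Dini's theorem would make the projection consistent.

**Example 7** (a condition on the parent is needed). We construct a linear model $Y_i=z_i\beta+\varepsilon_i$, with $\beta=w\in[0,1]$, bounded regressors and a known bounded error density. For a small $c>0$ and $k\ge1$, put

$$n_k=2^{k^2},\qquad a_k=\frac c{kn_k},\qquad I_k=[2k,2k+1].$$

With positive integers $\omega_k$ to be chosen, let the error density be

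$$f(y)=\Big(1-\sum_ka_k\Big)1_{[0,1]}(y)+\sum_ka_k(1+\cos2\pi\omega_ky)\,1_{I_k}(y).$$

Level $k$ of the design consists of $n_k$ copies of $z=k/(2\pi\omega_k)$. Let $q_k$ be $f$ with the $k$-th cosine deleted, and put

$$\tilde f_{k,w}(y)=q_k(y)+a_k\cos(2\pi\omega_ky-kw)\,1_{I_k}(y).$$

Uniformly in $w$,

$$\|f(\cdot-zw)-\tilde f_{k,w}\|_1\le C_kz+2\sum_{l>k}a_l,$$

where $C_k\ge1$ depends only on $\omega_1,\dots,\omega_{k-1}$. Choose $\omega_k$ successively so that $n_kC_kz\le c4^{-k}$. Since also $n_k\sum_{l>k}a_l\le c4^{-k}$, these $L_1$ errors sum to at most $c$ over all observations.

With $\delta=w-w'$, the squared Hellinger distance between $\tilde f_{k,w}$ and $\tilde f_{k,w'}$ is at least $a_k(1-\cos k\delta)/16$. Moreover,

$$\sum_k\frac{1-\cos k\delta}k=\infty\quad\text{for }0<|\delta|\le1 .$$

The squared Hellinger errors of the approximation are summable. The triangle inequality therefore gives (I) in the actual model.

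On the other hand, $\int\tilde f_{k,w}\tilde f_{k,w'}/q_k=1+(a_k/2)\cos k\delta$. Up to the end of any level $K$, the product of these integrals over all observations is at most

$$\exp\Big(\frac c2\sum_{k\le K}\frac{\cos k\delta}k\Big)\le\Big(\frac{C_0}{|\delta|}\Big)^{c/2},$$

where $C_0$ is an absolute constant. For small $c$, both approximating mixtures are thus within $1/4$ of the product of the $q_k$. The actual mixtures are within $1/2+c<1$ of each other, so no estimator is weakly consistent.

Here the parent is a stochastically increasing location family satisfying (M1), and its own parameter is consistently estimated by the sample mean minus $E\varepsilon_1$. Consistency in the parent model is therefore not enough to replace (S). We do not claim that (S) is necessary for the conclusion of Theorem 1.

## Appendix: Tail-trivial priors

Let $\Lambda$, $P_\lambda$ and $\mathscr T$ be as in Section 4. For a prior $\pi$, let $\mathbb P^\pi$ be the joint law $\pi(d\lambda)P_\lambda(dy)$ of $(\lambda,Y)$, where $Y=(Y_1,Y_2,\dots)$.

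**Proposition 1.** *Let $\gamma:\Lambda\to\mathbb R^k$ be continuous and constant on the support of every tail-trivial prior. Then, for every prior $\pi$, the variable $\gamma(\lambda)$ is $\mathbb P^\pi$-almost surely a measurable function of $Y$.*

Proof. Let $\Pi(Y)$ be a regular conditional distribution of $\lambda$ given $\mathscr T$. It is a tail-measurable map into the compact metrizable space of probability measures on $\Lambda$. By Kolmogorov's zero–one law, under each $P_\lambda$ it equals almost surely the constant

$$R(\lambda)=\int\Pi(y)\,P_\lambda(dy).$$

Thus $R(\lambda)=\Pi(Y)$ holds $\mathbb P^\pi$-almost surely.

Since $R$ is almost surely tail measurable, the conditional law of $\lambda$ given $R=\rho$ is $\rho$. Since $R$ is also a function of $\lambda$, the conditional law of $(\lambda,Y)$ given $R=\rho$ is $\mathbb P^\rho$. We show that $\rho$ is tail-trivial for almost every value $\rho$ of $R$.

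Let $\mathscr A_n=\sigma(Y_n,Y_{n+1},\dots)$. For $g$ in a countable dense subset of $C(\Lambda)$, fix versions $g_n(Y)=E^\pi[g(\lambda)\mid\mathscr A_n]$. The variable $R$ is almost surely $\mathscr A_n$-measurable. Hence, for $D\in\mathscr A_n$ and bounded measurable $\chi$,

$$E^\pi\big[\chi(R)\,1_D\,(g(\lambda)-g_n(Y))\big]=0 .$$

Each $\mathscr A_n$ is countably generated. It follows that, for almost every $\rho$,

$$E^\rho\big[1_D\,g(\lambda)\big]=E^\rho\big[1_D\,g_n(Y)\big] \tag{12}$$

simultaneously for all chosen $g$, all $n$ and all $D\in\mathscr A_n$.

By reverse martingale convergence, $g_n(Y)\to\int g\,dR$ almost surely under $\mathbb P^\pi$. For almost every $\rho$, therefore, $g_n(Y)\to\int g\,d\rho$ almost surely under $\mathbb P^\rho$. Letting $n\to\infty$ in (12) with $D\in\mathscr T$, we obtain

$$\int g(\lambda)P_\lambda(D)\,\rho(d\lambda)=\mathbb P^\rho(D)\int g\,d\rho .$$

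So $P_\lambda(D)$ is $\rho$-almost everywhere constant, and $\rho$ is tail-trivial. The hypothesis now gives $\gamma(\lambda)=\int\gamma\,dR=\int\gamma\,d\Pi(Y)$ almost surely. □

**Proposition 2.** *Let $\Lambda_1\subset\Lambda_2\subset\dots$ be compact parameter spaces, on each of which $\gamma$ satisfies the hypothesis of Proposition 1. Then there is an estimator that is uniformly strongly consistent on every $\Lambda_m$.*

Proof. (I) Let $K_0,K_1\subset\Lambda_m$ be nonempty compact sets with disjoint images under $\gamma$, and let $\eta>0$. Consider all continuous $[0,1]$-valued functions $T$ of finitely many observations. Their risk functions

$$r_T(\lambda_0,\lambda_1)=E_{\lambda_0}T+E_{\lambda_1}(1-T)$$

form a convex subset of $C(K_0\times K_1)$.

Suppose that none of them has maximum below $\eta$. The Hahn–Banach theorem then yields a probability measure on $K_0\times K_1$ under which every $r_T$ has integral at least $\eta$. Let $\pi_0,\pi_1$ be its marginals.

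Proposition 1, applied to $(\pi_0+\pi_1)/2$, shows that the mixtures $\int P_\lambda\,d\pi_0$ and $\int P_\lambda\,d\pi_1$ are mutually singular. The indicator of a set separating them can be approximated, in $L_1$ of their sum, by functions $T$ of the above kind. This is a contradiction.

Hence some $T$ has $\max r_T<\eta$. The test $\{T>1/2\}$ has both error probabilities at most $2\eta$, uniformly on $K_0$ and $K_1$.

(II) Cover $\gamma(\Lambda_m)$ by closed balls $O_1,\dots,O_N$ of radius $1/m$, each meeting this set. For every disjoint pair of balls, choose by part (I) a test between their preimages with error probabilities at most $2^{-m}/N$. Let $T_m$ be the center of the first ball that wins against all balls disjoint from it. Put $T_m=0$ if there is no such ball.

If $\lambda\in\Lambda_m$ and $\gamma(\lambda)\in O_l$, then $O_l$ wins all its tests with probability at least $1-2^{-m}$. In that event the selected ball meets $O_l$. Thus

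$$\sup_{\lambda\in\Lambda_m}P_\lambda\big(\|T_m-\gamma(\lambda)\|>3/m\big)\le2^{-m}.$$

Choose $n_1<n_2<\dots$ so that $T_m$ depends only on the first $n_m$ observations. Put $\hat\gamma_n=T_m$ for $n_m\le n<n_{m+1}$, and $\hat\gamma_n=0$ for $n<n_1$. Then

$$\sup_{\lambda\in\Lambda_m}P_\lambda\Big(\sup_{n\ge n_m}\|\hat\gamma_n-\gamma(\lambda)\|>3/m\Big)\le2^{1-m}.$$

Since the sets $\Lambda_m$ increase, the assertion follows. □
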